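\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}

\title{Sample Complexity Analysis of Deformation Stable Functions:\\
From $n$ Pixels to $\log n$ Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

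\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many samples are needed to learn a function that is stable under continuous deformations of its input, a setting left open by Bietti, Venturi and Bruna (2021). The inputs are standard Gaussian signals with $n$ pixels, and stability is measured in mean square. Learning a smooth translation invariant target to a fixed small accuracy $\eps$ takes $n^{\Theta(1/\eps^2)}$ samples. We prove that deformation stability, with no further structural assumption, changes this to $(\log n)^{\Theta(1/\eps^2)}$. The upper bound is attained by a polynomial kernel averaged over random multiscale deformations. For stable polynomials of degree $K$ on one- and two-dimensional domains the sample complexity is $(\log n)^{K-1+o(1)}$, compared with $n^{K-1}$ under translation invariance. We also prove a converse to the stability theorems for convolutional architectures: the span of polylogarithmically many fixed convolutional features approximates every stable function.
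\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) learn to classify sounds and images from far fewer examples than the dimension of the data would suggest. Smoothness of the target cannot explain this, since no fixed power of the dimension is enough samples to learn generic smooth functions with vanishing error. The usual explanation is geometric: a label changes little when the signal is translated or slightly deformed \citep{mallat2012,bronstein2017}. Two lines of work have examined this explanation.

One line builds stable representations. The scattering transform \citep{mallat2012} and convolutional kernel networks \citep{bietti2019} are Lipschitz under the action of small diffeomorphisms, and so are linear predictors on top of them. These results exhibit some stable functions. They do not say how many others there are, or whether an unknown target can be learned from its stability alone.

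The other line treats geometry as a prior on the target. Translation invariance saves a factor equal to the number of pixels \citep{mei2021}. \citet{bvb2021} model deformations by sets of pixel permutations. They show that the gain can approach the size of the set as the sample grows, but their rates still suffer from the curse of dimensionality. They ask what happens for transformations that are not permutations and that model continuous deformations.

In this paper we answer this question for Gaussian inputs. We let diffeomorphisms act on a white noise, which is then observed at resolution $n$. The number of pixels turns out to enter the sample complexity only through the number of scales, $\log n$. The dependence on the accuracy remains exponential, and we show that this is unavoidable.

\paragraph{Contributions.}
\begin{itemize}
\item For smooth targets with stability constant $\lambda$, we prove that the minimax sample complexity is $(\lambda+\log n)^{\Theta(1/\eps^2)}$ (Theorem~\ref{thm:main}). For bounded $\lambda$, smoothness itself follows from stability. Polynomially many samples give vanishing error if and only if $\lambda=n^{o(1)}$ (Corollary~\ref{cor:poly}).
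\item We show that smooth CNNs of fixed depth and width satisfy the prior uniformly in $n$ (Proposition~\ref{prop:cnn}). Conversely, every stable function is close to the span of a short fixed list of convolutional features (Theorem~\ref{thm:complete}).
\item For polynomials of degree $K$ on one- and two-dimensional domains, we find the exact exponent $K-1$ of $\log n$ (Theorem~\ref{thm:poly}).
\end{itemize}

\subsection{Related works}

The closest work is \citet{bvb2021}. We share with it an isotropic input distribution preserved by the transformations, an $L^2$ notion of stability, and the strategy of bounding the spectrum of an averaging operator. Averaging kernels over transformations is older \citep{haasdonk2007}. Our new step is a Hilbert--Schmidt bound for the average over a multiscale random diffeomorphism, which is effective already at bounded polynomial degree. For exact invariance under a compact group, \citet{tahmasebi2023} show that the dimension drops by the dimension of the orbits, which is a constant for translations.

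Locality and compositionality are known to lift the curse of dimensionality when they are assumed \citep{poggio2017,favero2021}. Here a hierarchical structure is deduced from stability. \citet{petrini2021} measured the mean square sensitivity of trained networks to random diffeomorphisms and found that, relative to their sensitivity to noise, it tracks the test error. Recent refinements of the stability of scattering \citep{nicola2022,getter2026} concern particular representations and do not bound the size of the class of stable functions.

Several of our tools are borrowed. Bounding commutators with deformations by Schur's test follows \citet{mallat2012} and \citet{bietti2019}. The stability of energies in bands of constant relative width is the principle behind mel-frequency features \citep{anden2014}. The unitary action of diffeomorphisms on functions of several points is classical \citep{vershik1975}, and ordering the edges of a tree by length is in the spirit of the sectors of \citet{hepp1966}.

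\section{Deformation Stable Functions of Gaussian Signals}
\label{sec:model}

Signals live on the torus $\T^d=\R^d/\Z^d$, with distance $|u-v|$. Positive constants $c,C$ may change from line to line and depend only on $d$, unless we say otherwise.

\paragraph{Input signals.} For an integer $B\ge1$, let $V\subset L^2(\T^d)$ be the real trigonometric polynomials with frequencies in $\{-B,\dots,B\}^d$. Such a signal is determined by $n=(2B+1)^d$ pixel values. Let $P$ be the orthogonal projection onto $V$. Let $W$ be a white noise, that is, a centered Gaussian family with $\E W(g)W(h)=\langle g,h\rangle$ for $g,h\in L^2(\T^d)$. The input is $X=PW$, whose law is the standard Gaussian measure $\gamma$ on $V$. For $f:V\to\R$ we write $\|f\|$ for the norm in $L^2(\gamma)$.

\paragraph{Deformation operator.} For a smooth field $\tau:\T^d\to\R^d$ put $\|\tau\|_{C^1}=\|\tau\|_\infty+\|\nabla\tau\|_\infty$, using the operator norm for the Jacobian. When $\|\nabla\tau\|_\infty\le1/2$, define
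\[
L_\tau x(u)=\det\big(I-\nabla\tau(u)\big)^{1/2}\,x\big(u-\tau(u)\big).
\]
The determinant changes the signal by at most $C\|\nabla\tau\|_\infty\|x\|$, so it is immaterial in worst-case stability bounds for nonexpansive representations. We include it because it makes $L_\tau$ orthogonal. Then $(L_\tau W)(g)=W(L_\tau^{-1}g)$ is again a white noise, and the deformed input $X_\tau=PL_\tau W$ again has law $\gamma$.

\paragraph{Stable functions.} We call $f\in L^2(\gamma)$ \emph{$\lambda$-stable} if
\begin{equation}\label{eq:stable}
\big(\E|f(X_\tau)-f(X)|^2\big)^{1/2}\le\lambda\|\tau\|_{C^1}
\qquad\text{whenever }\|\nabla\tau\|_\infty\le1/2 .
\end{equation}
Worst-case bounds carry an additional factor $\|x\|$, which is about $\sqrt n$ for our inputs. Proposition~\ref{prop:cnn} shows that CNNs do not need this factor in mean square. For $\lambda\ge1$ we set
\[
\cF_{n,\lambda}=\big\{f:\ \|f\|\le1,\ \ \E\|\nabla f(X)\|^2\le8,\ \ f\text{ is $\lambda$-stable}\big\},
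\qquad \cF_n=\cF_{n,1}.
\]
The gradient condition holds for all $1$-Lipschitz functions. For $\lambda=1$ it is redundant, by Lemma~\ref{lem:inf}(c) below.

\paragraph{Learning problem.} We observe $m$ independent pairs $(X_i,y_i)$, where $X_i\sim\gamma$ and $y_i$ is $f(X_i)$ plus independent $N(0,1)$ noise. The sample complexity $m^*(\cF,\eps)$ is the least $m$ for which some estimator satisfies $\sup_{f\in\cF}\E\|\hat f-f\|\le\eps$.

\paragraph{Hermite coefficients.} Every $f\in L^2(\gamma)$ has an expansion $f(X)=\sum_{k\ge0}I_k(F_k)$. Here $F_k\in V^{\otimes k}$ is a symmetric function of $k$ points of $\T^d$, and $I_k$ is the multiple Wiener integral, normalized to be an isometry. By the facts in Appendix~\ref{app:tools},
\begin{equation}\label{eq:chaos}
\E\|\nabla f(X)\|^2=\sum_kk\|F_k\|^2,\qquad
\E|f(X_\tau)-f(X)|^2=\sum_k\|L_\tau^{\otimes k}F_k-F_k\|^2 .
\end{equation}
On smooth functions of $k$ points, the derivative of $L_{t\tau}^{\otimes k}$ at $t=0$ is $-A_\tau$, where
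\[
A_\tau F(u)=\sum_{i=1}^k\Big(\tau(u_i)\cdot\nabla_iF(u)+\tfrac12\dv\tau(u_i)\,F(u)\Big).
\]
Put $\Delta_\tau(f)^2=\sum_k\|A_\tau F_k\|^2$. If $t\mapsto f(X_{t\tau})$ has an $L^2$ derivative $\dot f$ at $0$, then $\Delta_\tau(f)^2=\E\dot f^2$.

\begin{lemma}\label{lem:inf}
Let $f\in L^2(\gamma)$.
\begin{enumerate}
\item[(a)] If $f$ is $\lambda$-stable, then $\Delta_\tau(f)\le\lambda\|\tau\|_{C^1}$ for all smooth $\tau$.
\item[(b)] If $\Delta_\tau(f)\le\lambda\|\nabla\tau\|_\infty$ for all smooth $\tau$, then $f$ is $2\lambda$-stable and translation invariant.
\item[(c)] If $f$ is $\lambda$-stable, then $\E\|\nabla f(X)\|^2\le8\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:stable} and \eqref{eq:chaos} to $t\tau$, divide by $t$, and use Fatou's lemma as $t\to0$.

(b) Let $v_t=\tau\circ(\mathrm{id}-t\tau)^{-1}$ for $0\le t\le1$, so that $\|\nabla v_t\|_\infty\le2\|\nabla\tau\|_\infty$. The chain rule and Liouville's formula give $\frac{d}{dt}L_{t\tau}^{\otimes k}F_k=-L_{t\tau}^{\otimes k}A_{v_t}F_k$. Hence the left side of \eqref{eq:stable} is at most $\int_0^1\Delta_{v_t}(f)\,dt\le2\lambda\|\nabla\tau\|_\infty$.

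(c) Take $\tau_N(u)=(2\pi N)^{-1}\sin(2\pi Nu^{(1)})\,\mathbf e_1$, where $u^{(1)}$ is the first coordinate. As $N\to\infty$ we have $\|\tau_N\|_{C^1}\to1$ and
\[
A_{\tau_N}F_k=\tfrac12\sum_i\cos(2\pi Nu_i^{(1)})\,F_k+o(1)\quad\text{in }L^2 .
\]
By the Riemann--Lebesgue lemma, $\|A_{\tau_N}F_k\|^2\to k\|F_k\|^2/8$. Now use (a) and Fatou's lemma.
\end{proof}

\subsection{Examples of deformation stable functions}

\paragraph{Convolutional networks.} Let $\sigma\in C^2(\R)$ act coordinatewise, with $|\sigma(0)|,|\sigma'|,|\sigma''|\le1$. Let $\psi_0$ be a vector-valued filter with entries in $V$, and let $\psi_1,\dots,\psi_N$ be smooth matrix-valued filters. Put $q_l(u)=|\psi_l(u)|+|u|\,|\nabla\psi_l(u)|$, and assume
\[
\|q_0\|_{L^2}\le1,\qquad \|q_l\|_{L^1}\le1\quad(1\le l\le N).
\]
These conditions do not restrict the scales of the filters. With $\alpha=\|q_0\|_{L^1}>0$ and $h_N$ scalar, define
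\begin{equation}\label{eq:cnn}
h_0=\psi_0*x,\qquad h_l=\psi_l*\sigma(h_{l-1}),\qquad f(x)=\frac1\alpha\int_{\T^d}h_N(u)\,du .
\end{equation}
For a first filter of width $\ell$ one has $\alpha\asymp\ell^{d/2}$. Thus $1/\alpha$ is the central limit normalization of the pooled output.

\begin{proposition}\label{prop:cnn}
For $f$ as in \eqref{eq:cnn}, $(f-\E f)/C\in\cF_n$, where $C$ depends only on $d$, the depth and the numbers of channels.
\end{proposition}

The proof is in Appendix~\ref{app:cnn}. Lipschitz functions of finitely many such outputs are then stable too, directly from \eqref{eq:stable}.

\paragraph{Products of band energies.} Let $1\le\lambda\le B$ and $B\ge2$. Put $R_1=1$ and $R_{j+1}=\lceil(1+1/\lambda)R_j\rceil$, and let $p$ be the last index with $R_p\le B/2$. We have $R_j=j$ for $j\le\lambda$, and $R_{j+1}\le2R_j$ for all $j$. Hence
\begin{equation}\label{eq:p}
p\ge\max\big(\lfloor\lambda/2\rfloor,\lfloor\log_2B\rfloor\big)\ge c(\lambda+\log n).
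\end{equation}
For $j\le p$ and $\xi\in\Z^d$ let
\[
b_j(\xi)=a_j\sum_{\pm}\Big(1-\frac{8\lambda}{R_j}\,|\xi\pm R_j\mathbf e_1|\Big)_+,
\]
with $a_j>0$ chosen so that $\sum_\xi b_j(\xi)^2=1$. The supports are disjoint, avoid $0$, and lie in the band of $V$. A ball centered at a lattice point contains at most $C$ times as many lattice points as the concentric ball of half the radius, so $a_j^2\,\#\supp b_j\le C$. Let $W_\xi$ be the complex Fourier coefficients of $W$. The band energies
\[
Y_j=2^{-1/2}\sum_\xi b_j(\xi)\big(|W_\xi|^2-1\big)
\]
are independent functions of $X$ with mean $0$ and variance $1$. The products of $s$ distinct $Y_j$ are therefore orthonormal. They span a space $\mathcal Y_s$ of dimension $\binom ps$.

\begin{proposition}\label{prop:bands}
Every $f\in\mathcal Y_s$ is translation invariant and $C\lambda\sqrt s\,\|f\|$-stable, and it satisfies $\E\|\nabla f(X)\|^2=2s\|f\|^2$.
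\end{proposition}

\begin{proof}
The last claim holds because $f$ has pure Hermite degree $2s$. For stability we verify the hypothesis of Lemma~\ref{lem:inf}(b).

In the Fourier basis, the one-point operator $A_\tau$ has the skew-Hermitian matrix $A_{\zeta\xi}=\pi i\,(\xi+\zeta)\cdot\hat\tau(\zeta-\xi)$. Put $f_j=\partial f/\partial Y_j$, so that $\sum_j\|f_j\|^2=s\|f\|^2$. Differentiating along $X_{t\tau}$ gives
\[
\dot f=2^{-1/2}\sum_{\xi,\zeta}A_{\zeta\xi}\Big(\sum_jf_j\,\big(b_j(\xi)-b_j(\zeta)\big)\Big)W_\xi\overline{W_\zeta}.
\]
Terms with $\zeta=\pm\xi$ vanish, because $b_j$ is even.

Condition on all the moduli $|W_\xi|$, which fixes every $f_j$. The phases are uniform and independent over the pairs $\pm\xi$, and $W_0$ has an independent uniform sign. So the remaining products $W_\xi\overline{W_\zeta}$ are conditionally orthogonal, except that $(\xi,\zeta)$ and $(-\zeta,-\xi)$ give the same product. For each $(\xi,\zeta)$, at most two indices $j$ contribute. Given the other Fourier modes, $f_j$ is a polynomial of degree at most $4$ in the real and imaginary parts of $W_\xi$ and $W_\zeta$. Conditional Cauchy--Schwarz and hypercontractivity therefore give $\E[f_j^2|W_\xi|^2|W_\zeta|^2]\le C\|f_j\|^2$. Altogether,
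\begin{equation}\label{eq:fdot}
\E\dot f^2\le C\sum_j\|f_j\|^2\sum_{\xi,\zeta}|A_{\zeta\xi}|^2\,|b_j(\xi)-b_j(\zeta)|^2 .
\end{equation}

By symmetry, we may restrict the inner sum to $\xi\in\supp b_j$ at the cost of a factor $2$. For such $\xi$,
\[
|\xi+\zeta|\,|b_j(\xi)-b_j(\zeta)|
\le\big(4R_j+|\zeta-\xi|\big)\,a_j\min\Big(1,\frac{8\lambda|\zeta-\xi|}{R_j}\Big)
\le33\lambda a_j|\zeta-\xi| .
\]
By Parseval's identity, the inner sum in \eqref{eq:fdot} is at most $C\lambda^2a_j^2\,\#\supp b_j\,\|\nabla\tau\|_\infty^2$. Hence $\Delta_\tau(f)\le C\lambda\sqrt s\,\|f\|\,\|\nabla\tau\|_\infty$.
\end{proof}

\section{Sample Complexity Analysis of Stable Functions}
\label{sec:main}

A stable function barely changes when it is averaged over small deformations. We construct an average that nearly annihilates all but polylogarithmically many directions in each polynomial degree.

\paragraph{Random multiscale deformation.} Fix $\theta\in C_c^\infty((-1,1)^d)$ with $\theta=1$ on $[-\frac12,\frac12]^d$. For $j\ge1$ and $q\in2^{-j}\Z^d/\Z^d$, let $\theta_{j,q}(u)=\theta(2^j(u-q))$, viewed on $\T^d$. Let $J=\lceil\log_2(4B)\rceil$, so that $J\le C\log n$. For $0<\delta\le1/2$ define
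\begin{equation}\label{eq:tau}
\tau=a\sum_{j=1}^J\sum_q2^{-j}\,\theta_{j,q}\,g_{j,q},\qquad a=\frac{c\,\delta}{J}\le1,
\end{equation}
where the $g_{j,q}$ are uniform on $[-1,1]^d$ and independent of each other and of $W$. At most $2^d$ bumps of each scale overlap at a point. So for small enough $c$ we always have $\|\tau\|_{C^1}\le\delta$. Put $S_k=\E_\tau L_\tau^{\otimes k}$.

\begin{lemma}\label{lem:hs}
For every $k\ge1$, $\ \|S_kP^{\otimes k}\|_{\mathrm{HS}}^2\le\big(Ck\,J^{d+1}\delta^{-d}\big)^k$.
\end{lemma}

Without the averaging, the left side would equal $n^k$.

\begin{proof}
Let $G$ be convolution with the uniform distribution on $[-2^{-J},2^{-J}]^d$. Its Fourier multiplier is at least $2^{-d}$ on the band of $V$. Thus $P=GR$ for an operator $R$ with $\|R\|\le2^d$, and it suffices to bound $\|S_kG^{\otimes k}\|_{\mathrm{HS}}$. We have
\[
S_kG^{\otimes k}F(u)=\E\Big[F(v_1,\dots,v_k)\prod_i\det\big(I-\nabla\tau(u_i)\big)^{1/2}\Big],
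\qquad v_i=u_i-\tau(u_i)+z_i,
\]
where the $z_i$ are independent and uniform on $[-2^{-J},2^{-J}]^d$.

Fix $u=(u_1,\dots,u_k)$. Put $r_1=1$, $r_i=\min_{l<i}|u_i-u_l|_\infty$ for $i\ge2$, and $\bar r_i=\max(r_i,2^{-J})$. We claim that $v$ has a density satisfying
\begin{equation}\label{eq:density}
\mu(u,v)\le\prod_{i=1}^k\Big(\frac2{a\bar r_i}\Big)^d .
\end{equation}
To see this, we assign to each $i$ one of the independent variables, denoted $\nu_i$, which moves $v_i$ but none of $v_1,\dots,v_{i-1}$.

If $r_i<2^{1-J}$, take $\nu_i=z_i$. Otherwise choose $1\le j\le J$ with $2^{1-j}\le r_i<2^{2-j}$ and a grid point $q$ with $|u_i-q|_\infty\le2^{-j-1}$. Then $\theta_{j,q}(u_i)=1$ and $\theta_{j,q}(u_l)=0$ for all $l<i$, and we take $\nu_i=g_{j,q}$.

The $\nu_i$ are distinct, since for $l<i$ the point $v_l$ depends on $\nu_l$ but not on $\nu_i$. Condition on all unassigned variables. Given also $\nu_1,\dots,\nu_{i-1}$, the points $v_1,\dots,v_{i-1}$ are fixed, and $v_i$ is uniform on a cube whose side lies between $a\bar r_i/2$ and $1$. This proves \eqref{eq:density}.

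The product of the square roots of the determinants is at most $2^{dk/2}$. So $S_kG^{\otimes k}$ is an integral operator whose kernel is bounded by $2^{dk/2}\mu(u,v)$. Since $\int\mu(u,v)\,dv=1$,
\[
\|S_kG^{\otimes k}\|_{\mathrm{HS}}^2\le2^{dk}\iint\mu(u,v)^2\,dv\,du
\le\Big(\frac4a\Big)^{dk}\int\prod_i\bar r_i^{\,-d}\,du .
\]
For $i\ge2$, uniformly in the earlier points,
\[
\int\bar r_i^{\,-d}\,du_i\le(i-1)\int_{\T^d}\max\big(|w|_\infty,2^{-J}\big)^{-d}\,dw\le CkJ .
\]
Integrating in the order $u_k,\dots,u_1$ finishes the proof.
\end{proof}

\paragraph{Averaged kernel.} Let $(\phi_b)$ be an orthonormal basis of the polynomials of degree at most $K$ in $L^2(\gamma)$. With $\tau$ as in \eqref{eq:tau}, define
\begin{equation}\label{eq:estimator}
\kappa(x,x')=\sum_b\phi_b(x)\,\E\big[\phi_b(X_\tau)\mid X=x'\big],\qquad
\hat f=\frac1m\sum_{i=1}^my_i\,\kappa(\cdot,X_i).
\end{equation}
This is the Hermite series estimator with data augmentation. Each input is completed with fresh noise above its band, deformed at random, and projected back onto $V$.

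\begin{theorem}[Sample complexity]\label{thm:main}
Let $\lambda\ge1$ and $\Lambda=\lambda+\log n$. For $0<\eps\le1/2$,
\[
m^*(\cF_{n,\lambda},\eps)\le(\Lambda/\eps)^{C/\eps^2},
\]
and the estimator \eqref{eq:estimator} achieves this bound. If $\lambda\le B$ and $\Lambda^{-1/4}\le\eps\le c$, then
\[
m^*(\cF_{n,\lambda},\eps)\ge\Lambda^{c/\eps^2},
\]
even for translation invariant targets. In particular, $m^*(\cF_n,\eps)=(\log n)^{\Theta(1/\eps^2)}$ for $(\log n)^{-1/4}\le\eps\le c$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $T$ be the integral operator on $L^2(\gamma)$ with kernel $\kappa$, so that $\E\hat f=Tf$. By definition, $Tf$ is the part of degree at most $K$ of $x\mapsto\E[f(X)\mid X_\tau=x]$.

For fixed $\tau$, the coefficients of $f(X)$ with respect to the white noise $L_\tau W$ are $L_\tau^{\otimes k}F_k$. Conditioning on $X_\tau$ applies $P^{\otimes k}$ to them. Hence $T$ maps $F_k$ to $P^{\otimes k}S_kF_k$ for $k\le K$, and to $0$ for $k>K$. Lemma~\ref{lem:hs} gives
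\[
\|T\|_{\mathrm{HS}}^2\le D:=\big(CK(\log n)^{d+1}\delta^{-d}\big)^K .
\]
Since $P^{\otimes k}F_k=F_k$, Minkowski's inequality and \eqref{eq:chaos} bound the bias:
\[
\|Tf-f\|\le\Big(\sum_{k>K}\|F_k\|^2\Big)^{1/2}
+\E_\tau\Big(\sum_k\|L_\tau^{\otimes k}F_k-F_k\|^2\Big)^{1/2}
\le\sqrt{8/K}+\lambda\delta .
\]

For the fluctuation, let $\chi_i=y_i\kappa(\cdot,X_i)\in L^2(\gamma)$. We have $\|\kappa(\cdot,x')\|^2=\sum_b(T^*\phi_b)(x')^2$, and each $T^*\phi_b$ is a polynomial of degree at most $K$. Hypercontractivity gives
\[
\big(\E\|\kappa(\cdot,X)\|^4\big)^{1/2}\le\sum_b\|T^*\phi_b\|_{L^4}^2\le3^KD .
\]
As $\E y_i^2\le2$, H\"older's inequality yields $(\E\|\chi_i\|^{4/3})^{3/4}\le(2\cdot3^KD)^{1/2}$. By symmetrization, the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^{4/3}}$, and Jensen's inequality,
\[
\E\|\hat f-Tf\|\le\frac2m\,\E\Big(\sum_i\|\chi_i\|^2\Big)^{1/2}
\le\frac2m\Big(\sum_i\E\|\chi_i\|^{4/3}\Big)^{3/4}
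\le\frac{3(3^KD)^{1/2}}{m^{1/4}} .
\]
Take $K=\lceil72/\eps^2\rceil$, $\delta=\eps/(3\lambda)$ and $m=\lceil(9/\eps)^4\,9^KD^2\rceil$. The total error is then at most $\eps$, and $m\le(\Lambda/\eps)^{C/\eps^2}$.

\emph{Lower bound.} Let $s=\lfloor c_1/\eps^2\rfloor$ for a small constant $c_1$. Once $\eps$ is small enough, $s\ge c_1/(2\eps^2)$. By Proposition~\ref{prop:bands}, the ball of radius $5\eps$ in $\mathcal Y_s$ lies in $\cF_{n,\lambda}$. Lemma~\ref{lem:assouad} then gives $m^*\ge\binom ps$. Since $s\le c_1\Lambda^{1/2}$, \eqref{eq:p} gives $p/s\ge\Lambda^{1/2}$ for small $c_1$. Hence $m^*\ge(p/s)^s\ge\Lambda^{s/2}$.
\end{proof}

Taking $\lambda=B$ shows that smoothness and translation invariance alone require $n^{c/\eps^2}$ samples for fixed small $\eps$. The same estimator with $\tau=0$ and $D=(n+1)^K$ shows that $n^{C/\eps^2}$ samples suffice. The theorem interpolates between this case and bounded $\lambda$, and it locates the point at which the prior becomes useful.

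\begin{corollary}\label{cor:poly}
Let $\lambda_n\ge1$. The classes $\cF_{n,\lambda_n}$ can be learned with error tending to zero from polynomially many samples if and only if $\lambda_n=n^{o(1)}$. In that case $n^{o(1)}$ samples suffice.
\end{corollary}

\begin{proof}
If $\lambda_n=n^{o(1)}$, use the upper bound with $\eps$ tending to zero slowly enough. Otherwise $\min(\lambda_n,B)\ge n^\beta$ along a subsequence, for some $\beta>0$. There $m^*\ge n^{c\beta/\eps^2}$, which exceeds any given polynomial when $\eps$ is a small enough constant.
\end{proof}

\section{Stable Functions as Convolutional Networks}
\label{sec:trees}

In this section we describe the directions that matter for stable functions. Constants may now depend on the degree $k$.

\paragraph{Tree coordinates.} Let $\cT$ be a tree on $\{1,\dots,k\}$ rooted at $1$. For an edge $e$ from a parent $i$ to a child $l$, put $w_e=u_l-u_i$, and let $U_e$ consist of $l$ and its descendants. The change of variables $u\mapsto(u_1,(w_e)_e)$ preserves measure. In these coordinates the gradient in $w_e$ is $\nabla_e=\sum_{i\in U_e}\nabla_i$, and the gradient in the root is $\nabla_{\mathrm{root}}=\sum_i\nabla_i$. Put
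\[
\cut_e(u)=\min_{i\in U_e,\ l\notin U_e}|u_i-u_l|,\qquad \sep(u)=\min_{i\ne l}|u_i-u_l| .
\]
If $\cT$ is a minimum spanning tree of $u$, then $|w_e|=\cut_e(u)$ for every edge.

\paragraph{Tree networks.} Given a cube $Q_0$ and one cube $Q_e$ for each edge, define
\begin{equation}\label{eq:treenet}
\mathcal N(x)=\int\mathbf 1_{Q_0}(u_1)\prod_e\mathbf 1_{Q_e}(w_e)\prod_{i=1}^kx(u_i)\,du .
\end{equation}
This is a convolutional network with box filters, pointwise products and a final pooling. Indeed, $\mathcal N(x)=\int_{Q_0}h_1$, where $h_i=x\prod_l(\mathbf 1_{-Q_{il}}*h_l)$ and the product runs over the children of $i$. Its Wick ordering $\mathcal N^\diamond(x)=\E\,\mathcal N(x+\sqrt{-1}\,Z)$, with $Z\sim\gamma$, removes the Hermite components of degree below $k$.

For $0<\eta\le1/2$, put $\rho=\eta^2/B$, and from now on let $J=\log(1/\rho)$. Represent each $w_e$ by a vector in $\R^d$. We say that $\cT$ \emph{fits} if $\rho\le|w_e|\le2\cut_e(u)$ for every edge.

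\begin{lemma}\label{lem:tree}
Let $F=F_k$ be a coefficient of some $f\in\cF_n$. Then $\|\nabla_{\mathrm{root}}F\|\le C$ and $\|F\mathbf 1_{\{\sep<2\rho\}}\|\le C\eta$. Moreover, there is a function $\cE\ge0$ with $\int\cE\,du\le CJ$ such that the following hold wherever $\cT$ fits.
\begin{enumerate}
\item[(a)] For every edge, $|w_e|^2|\nabla_eF|^2\le\cE$.
\item[(b)] Number the edges $e_1,\dots,e_{k-1}$, write $w_a=w_{e_a}$, and put $|w_0|=1$. Suppose that $|w_b|\le2|w_a|$ whenever $0\le a<b$. Then for every $a\ge1$ and every matrix $M$ of norm at most $1$,
\[
g_a\Big|\sum_{b\ge a}Mw_b\cdot\nabla_{e_b}F\Big|^2\le\cE,
\qquad\text{where } g_a=1+\Big|\log\frac{|w_a|}{|w_{a-1}|}\Big| .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tree}. Part (a) says that the relative position of two groups of points matters only to a precision proportional to their distance.

\begin{theorem}[Completeness of convolutional features]\label{thm:complete}
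For $0<\eps\le1/2$ there is a list of at most $C_{d,\eps}(\log n)^{C_d/\eps^2}$ tree networks, each with at most $\lceil32/\eps^2\rceil$ vertices, with the following property. Every $f\in\cF_n$ is within $\eps$ in $L^2(\gamma)$ of the span of their Wick orderings and the constants.
\end{theorem}

\begin{proof}
Degrees above $K=\lceil32/\eps^2\rceil$ contribute at most $\eps/2$. Fix $1\le k\le K$ and $F=F_k$, and use shortest representatives for the $w_e$. Define
\[
\omega=\min\Big(1,\Big(\frac{\sep}{\rho}-1\Big)_+\Big),\qquad
\varphi_\cT=\prod_e\Big(2-\frac{|w_e|}{\cut_e}\Big)_+,\qquad
\omega_\cT=\frac{\omega\,\varphi_\cT}{\sum_{\cT'}\varphi_{\cT'}},
\]
all three being $1$ when $k=1$. A minimum spanning tree has $\varphi_\cT=1$, so the denominator is at least $1$. Thus $\sum_\cT\omega_\cT=\omega$, and each $\omega_\cT$ is a $C$-Lipschitz function of the logarithms of the pairwise distances.

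Where $\omega_\cT>0$, the tree $\cT$ fits. Varying $w_e$ changes only the distances across the cut of $e$, and these are at least $|w_e|/2$. Hence $|w_e|\,|\nabla_e\omega_\cT|\le C$ almost everywhere. Also $\nabla_{\mathrm{root}}\omega_\cT=0$. Lemma~\ref{lem:tree} now gives
\[
\int(\rho+|w_e|)^2\,|\nabla_e(\omega_\cT F)|^2\le CJ,\qquad
\|\nabla_{\mathrm{root}}(\omega_\cT F)\|\le C,\qquad
\|(1-\omega)F\|\le C\eta .
\]

For each edge variable, partition $\T^d$ into cubes $Q$ of side at most $\eta J^{-1/2}(\rho+\operatorname{dist}(0,Q))$. There are $O(J)$ dyadic shells to cover, so $C\eta^{-d}J^{1+d/2}$ cubes suffice. For the root variable, use $C\eta^{-d}$ cubes of side at most $\eta$. By the Poincar\'e inequality on each product of cubes, $\omega_\cT F$ is within $C\eta$ of the span of the functions $\mathbf 1_{Q_0}(u_1)\prod_e\mathbf 1_{Q_e}(w_e)$.

Summing over trees, $F$ is within $C\eta$ of the span of at most $C\eta^{-dk}J^{(1+d/2)(k-1)}$ such functions, which do not depend on $F$. The contraction $P^{\otimes k}\Sym$ fixes $F$. It sends each of these functions to the coefficient of $\mathcal N^\diamond/\sqrt{k!}$, where $\mathcal N$ is the corresponding network \eqref{eq:treenet}. It remains to choose $\eta$ small in terms of $d$ and $\eps$ and to sum over $k\le K$.
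\end{proof}

\subsection{The exact exponent for polynomials}

Let $\cP_{n,K}$ be the set of polynomials of degree at most $K$ in $\cF_n$. Translation invariant polynomials of degree $K$ form a space of dimension of order $n^{K-1}$, which is also the sample size at which invariant kernels learn them \citep{mei2021}. For sounds and images, stability replaces $n$ by $\log n$ and keeps the exponent.

\begin{theorem}[Stable polynomials]\label{thm:poly}
Let $d\in\{1,2\}$ and $K\ge2$. For $\eps\le\eps_0(K)$ and $n\ge n_0(K)$,
\[
c\,(\log n)^{K-1}\le m^*(\cP_{n,K},\eps)\le C\,(\log n)^{K-1}(\log\log n)^{(d-1)(K-1)},
\]
where $c$ and $C$ depend only on $K$ and $\eps$.
\end{theorem}

The proof, in Appendix~\ref{app:poly}, uses Lemma~\ref{lem:tree}(b) to enlarge the cells of the previous argument. The exponent counts the $K-1$ scales at which $K$ points merge into one cluster. It agrees with the growth of the number of scattering coefficients of order $K-1$ \citep{bruna2013}.

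\section{Conclusion and Future Work Directions}

We have shown that, for Gaussian inputs, mean square stability to diffeomorphisms reduces the effective dimension of learning from the number of pixels to a power of the number of scales. The same prior forces the target to be close to a combination of hierarchical convolutional features.

Our proofs use the white noise model in an essential way, and extending them to correlated or non-Gaussian images is the main open direction. The results concern sample size, and we have not given an efficient way to evaluate the kernel \eqref{eq:estimator}. It also remains to match the two bounds of Theorem~\ref{thm:main} when $\eps$ decreases quickly with $n$, and to find the exponent in Theorem~\ref{thm:poly} for $d\ge3$.

\appendix

\section{Standard Mathematical Tools}
\label{app:tools}

\paragraph{Gaussian analysis.} The following facts can be found in \citet{janson1997}.
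\begin{itemize}
\item Every square integrable function of $W$ is a unique orthogonal sum $\sum_kI_k(F_k)$, with $F_k\in L^2((\T^d)^k)$ symmetric and $\E I_k(F_k)^2=\|F_k\|^2$. Conditioning on $PW$ replaces $F_k$ by $P^{\otimes k}F_k$.
\item For an orthogonal operator $L$, the integral of $F$ against $W$ equals the integral of $L^{\otimes k}F$ against $LW$.
\item For symmetric $F\in V^{\otimes k}$, $\ \sqrt{k!}\,I_k(F)=\E_Z\langle F,(X+\sqrt{-1}\,Z)^{\otimes k}\rangle$, with $Z\sim\gamma$ independent of $X$.
\item Let $D_v$ be the derivative with respect to the noise, given by $D_vW(g)=g(v)$ and the chain rule. For $Y=\sum_kI_k(F_k)$, $\ \operatorname{Var}Y\le\sum_kk\|F_k\|^2=\E\int|D_vY|^2dv$ (the Gaussian Poincar\'e inequality).
\item A polynomial $h$ of degree at most $K$ in Gaussian variables satisfies $\|h\|_{L^4}\le3^{K/2}\|h\|_{L^2}$ (hypercontractivity).
\end{itemize}

\paragraph{Schur's test.} An integral operator on $L^2(\T^d)$ whose kernel is bounded in modulus by $q(u-v)$ has norm at most $\|q\|_{L^1}$.

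\paragraph{Poincar\'e inequality on a box.} On a box with sides $\ell_a$, $\ \inf_{t\in\R}\int|F-t|^2\le\sum_a\ell_a^2\int|\partial_aF|^2$. With a weight that varies by a bounded factor on the box, the same holds up to that factor.

\medskip
The last tool is a form of Assouad's lemma \citep{tsybakov2009}.

\begin{lemma}\label{lem:assouad}
Let $\eps\le1/10$. If $\cF$ contains the centered ball of radius $5\eps$ in an $M$-dimensional subspace of $L^2(\gamma)$, then $m^*(\cF,\eps)>M$.
\end{lemma}

\begin{proof}
Let $(\phi_b)$ be an orthonormal basis of the subspace, and let $f=5\eps M^{-1/2}\sum_b\pm\phi_b$ with independent uniform signs. Suppose $m\le M$. Changing one sign changes the law of the sample by $50m\eps^2/M\le1/2$ in relative entropy, hence by at most $1/2$ in total variation. So for any estimator, $\langle\hat f,\phi_b\rangle$ fails to have the correct sign with probability at least $1/4$. If this happens for $h$ indices, then $\|\hat f-f\|\ge5\eps\sqrt{h/M}\ge5\eps h/M$. The expected error is therefore at least $5\eps/4$.
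\end{proof}

\section{Further Details on the Stability of Convolutional Networks}
\label{app:cnn}

\begin{proof}[Proof of Proposition~\ref{prop:cnn}]
By Lemma~\ref{lem:inf}(b) and homogeneity in $\tau$, it suffices to prove that $\operatorname{Var}f\le C$ and that $\E\dot f^2\le C$ when $\|\nabla\tau\|_\infty\le1$. Dots denote derivatives at $t=0$ along $X_{t\tau}$. They exist in $L^2$, because the layers are Lipschitz $C^1$ functions on $V$. Below, $\|\cdot\|_2$ is the $L^2$ norm over the noise.

Put $e_l=\dot h_l+\tau\cdot\nabla h_l$. In the first layer, $e_0(u)=W(r_u)$, where
\[
r_u(v)=(\tau(u)-\tau(v))\cdot\nabla\psi_0(u-v)+\tfrac12\dv\tau(v)\,\psi_0(u-v),
\]
so $|r_u(v)|\le Cq_0(u-v)$. In later layers,
\[
e_l=\psi_l*\big(\sigma'(h_{l-1})\,e_{l-1}\big)+\mathcal C_l\,\sigma(h_{l-1}),
\]
where $\mathcal C_l$ is the commutator of $\tau\cdot\nabla$ with convolution by $\psi_l$. Its kernel is
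\[
(\tau(u)-\tau(v))\cdot\nabla\psi_l(u-v)+\dv\tau(v)\,\psi_l(u-v),
\]
which is bounded in modulus by $Cq_l(u-v)$.

Put $p_0=Cq_0$ and $p_l=Cq_l*p_{l-1}$, so that $\|p_l\|_{L^1}\le C\alpha$. We claim that for all $u$ and $v$,
\[
\|h_l(u)\|_2+\|e_l(u)\|_2\le C,\qquad
|D_vh_l(u)|\le p_l(u-v)\ \text{ a.s.},\qquad
\|D_ve_l(u)\|_2\le p_l(u-v).
\]
For $l=0$ this follows from $\|q_0\|_{L^2}\le1$ and the bound on $r_u$. For the inductive step, apply Minkowski's inequality to the recursions for $h_l$ and $e_l$, and use
\[
D_v\big(\sigma'(h)e\big)=\sigma''(h)\,(D_vh)\,e+\sigma'(h)\,D_ve .
\]
The first term on the right is controlled because the bound on $D_vh$ holds almost surely.

Integration by parts gives $\dot f=\alpha^{-1}\int(e_N+h_N\dv\tau)\,du$. Hence $\|D_v\dot f\|_2\le C$ and $|D_vf|\le C$ for every $v$. Also $\E\dot f=0$, because the law of $X_{t\tau}$ does not depend on $t$. The Gaussian Poincar\'e inequality gives both required bounds.
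\end{proof}

\section{Further Details on Tree Coordinates}
\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
We have $\|F\|\le1$, and the divergence term of $A_\tau F$ has norm at most $C\|\tau\|_{C^1}$. So Lemma~\ref{lem:inf}(a) gives
\begin{equation}\label{eq:transport}
\Big\|\sum_i\tau(u_i)\cdot\nabla_iF\Big\|\le C\|\tau\|_{C^1}.
\end{equation}
Constant fields give the bound on $\nabla_{\mathrm{root}}F$. Every $h\in V$ satisfies $\|h\|_\infty^2\le n\|h\|^2$. Applying this in the variable $u_i$ shows that $\int_{|u_i-u_l|<2\rho}F^2\le Cn\rho^d\le C\eta^2$ for each pair $i\ne l$.

\emph{Energy at one scale.} Fix a smooth even function $\vartheta$ supported in the unit ball, with $\int\vartheta=1$. For dyadic $\ell\le1/8$ put
\[
H_\ell(u,z)=\sum_i\vartheta\Big(\frac{u_i-z}{\ell}\Big)\nabla_iF(u),\qquad
E_\ell(u)=\ell^{2-d}\int_{\T^d}|H_\ell(u,z)|^2\,dz .
\]
Apply \eqref{eq:transport} to the fields $\ell\,\mathbf e_j\sum_q\pm\vartheta((\cdot-z-q)/\ell)$, where $q$ ranges over $\ell\Z^d/\Z^d$. Their $C^1$ norms are at most $C$. Squaring, averaging over independent signs and over $z$, and summing over $j$ gives $\int E_\ell\,du\le C$. Let $\cE$ be a large constant times the sum of $E_\ell$ over dyadic $\ell\in[\rho/(8\sqrt d),1/8]$. Then $\int\cE\le CJ$.

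\emph{Isolated groups.} Suppose that the points indexed by a set $U$ are more than $2\ell$ away from all the others. Let $O$ be the union of the balls of radius $\ell$ around them. Integrating $\ell^{-d}H_\ell(u,z)$ over $z\in O$ and using Cauchy--Schwarz gives
\begin{equation}\label{eq:mass}
\ell^2\Big|\sum_{i\in U}\nabla_iF\Big|^2\le CE_\ell .
\end{equation}
Suppose in addition that these points lie within $\ell$ of one of them, $u_o$. Integrate $\ell^{-d}H_\ell(u,z)$ over $O$ against $M(z-u_o)$, which has size at most $2\ell$ there. Since $\vartheta$ is even, this gives
\begin{equation}\label{eq:moment}
\Big|\sum_{i\in U}M(u_i-u_o)\cdot\nabla_iF\Big|^2\le CE_\ell .
\end{equation}

\emph{Part (a).} Apply \eqref{eq:mass} to $U_e$, with the largest dyadic $\ell\le1/8$ such that $2\ell<\cut_e$. Since $\cut_e\le\sqrt d/2$, this $\ell$ is at least $\cut_e/(4\sqrt d)\ge|w_e|/(8\sqrt d)$.

\emph{Part (b).} If $g_a$ is bounded by a constant, use (a). Otherwise there are at least $cg_a$ dyadic values of $\ell$ with $2k|w_a|\le\ell<|w_{a-1}|/16$, and all of them occur in $\cE$. Fix one.

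The edges $e_b$ with $b\ge a$ divide the vertices into connected components of diameter at most $\ell$. Two different components lie on opposite sides of some edge $e_b$ with $b<a$. So their distance is at least $|w_b|/2\ge|w_{a-1}|/4>2\ell$. Thus \eqref{eq:mass} and \eqref{eq:moment} apply to every component $U$. If $o$ is its vertex nearest the root, then
\[
\sum_{i\in U}M(u_i-u_o)\cdot\nabla_iF=\sum_{e\text{ in }U}Mw_e\cdot\sum_{i\in U\cap U_e}\nabla_iF .
\]
For $e$ in $U$, the set $U_e\setminus U$ is a union of other components, and $|w_e|\le\ell$. By \eqref{eq:mass}, replacing $U\cap U_e$ with $U_e$ changes the right side by at most $CE_\ell^{1/2}$. Summing over components gives $|\sum_{b\ge a}Mw_b\cdot\nabla_{e_b}F|^2\le CE_\ell$. Summing over the values of $\ell$ proves (b).
\end{proof}

\section{Sample Complexity of Stable Polynomials}
\label{app:poly}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:poly}]
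Fix $1\le k\le K$ and a small $\eta$. Identify $\R^d$ with $\R$ or $\mathbb C$. For a tree with numbered edges, put $w_0=1$ and $s_a=w_a/w_{a-1}$. As coordinates for $s_a$ use $\log|s_a|$, together with its sign if $d=1$ or its argument if $d=2$.

The derivative in $\log|s_a|$ is $\sum_{b\ge a}w_b\cdot\nabla_{e_b}$. The derivative in the argument is the same sum with each $w_b$ rotated by a right angle. Both are covered by Lemma~\ref{lem:tree}(b). In these coordinates, Lebesgue measure has density $\prod_a|w_a|^d$.

\emph{Cells.} For each integer $1\le g\le J+1$, cut the region $\{g\le1+|\log|s||<g+1\}$ into coordinate boxes of side at most $\eta\sqrt{g/J}$. The total number of boxes is at most
\[
C\eta^{-d}\sum_{g\le J+1}(J/g)^{d/2}\le C\eta^{-d}J(1+\log J)^{d-1}.
\]
Cut the range of the root into $C\eta^{-d}$ cubes of side at most $\eta$. A \emph{cell} consists of a tree with numbered edges, a root cube, and one box for each $s_a$.

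To every $u$ with $\sep(u)\ge2\rho$, assign a minimum spanning tree, with shortest representatives and with edges numbered by decreasing length. Break ties by a fixed rule. All lengths lie in $[2\rho,1]$, so this assigns $u$ to a cell $Q$. Let $\Omega_Q$ be the set of configurations assigned to $Q$, and discard the cells for which it is empty.

Within a remaining cell, each $w_a$ differs from its value at a point of $\Omega_Q$ by a relative amount at most $C\eta$. In a minimum spanning tree, the distance between two points is at least the length of every edge on the path joining them. Hence all pairwise distances also vary by a relative amount at most $C\eta$. For small $\eta$, it follows that throughout the cell the tree fits, the ordering hypothesis of Lemma~\ref{lem:tree}(b) holds, and the density varies by a bounded factor.

\emph{Approximation.} Let $F=F_k$ be a coefficient of $f\in\cP_{n,K}$. The squared side of a cell in the direction of $s_a$ is at most $\eta^2g_a/J$. So the Poincar\'e inequality and Lemma~\ref{lem:tree}(b) give
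\[
\inf_{t\in\R}\int_Q|F-t|^2\le C\eta^2\int_Q\Big(|\nabla_{\mathrm{root}}F|^2+\frac{\cE}{J}\Big).
\]
Each configuration is covered at most $C$ times by the cells, since there are boundedly many numbered trees and boundedly many representatives for which a tree fits. Sum over cells and add the contribution of $\{\sep<2\rho\}$. This shows that $F$ is within $C\eta$ of the span of the functions $\mathbf 1_{\Omega_Q}$, which do not depend on $F$.

Apply $I_kP^{\otimes k}\Sym$, choose $\eta$ small in terms of $K$ and $\eps$, and combine the degrees $k\le K$, including the constants. We obtain a space of polynomials of degree at most $K$ that approximates every $f\in\cP_{n,K}$ within $\eps/2$. Its dimension is
\[
M\le C_{K,\eps}\big(\log n\,(\log\log n)^{d-1}\big)^{K-1}.
\]

\emph{Estimation.} For an orthonormal basis $(\phi_b)$ of this space, estimate $\langle f,\phi_b\rangle$ by $m^{-1}\sum_iy_i\phi_b(X_i)$. Hypercontractivity gives $\E[y_i^2\phi_b(X_i)^2]\le1+9^K$. The total variance is at most $(1+9^K)M/m$, so $m=\lceil4(1+9^K)M/\eps^2\rceil$ samples suffice.
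\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:poly}]
Fix a smooth $\beta\ge0$ supported in $\{1\le|w|\le2\}$, with $\|\beta\|_{L^2}=1$. Put $\ell_j=16^{-j}$ and $\beta_j=\ell_j^{-d/2}\beta(\cdot/\ell_j)$. Let $p$ be the largest integer with $16^p\le c_1B$, for a small constant $c_1=c_1(K)$. For $1\le j_2<\dots<j_K\le p$ define
\[
\Psi_{\mathbf j}=\Sym\prod_{a=2}^K\beta_{j_a}(u_a-u_1).
\]
Since $\beta\ge0$, we have $1/K!\le\|\Psi_{\mathbf j}\|\le1$.

The intervals $[\ell_j/2,3\ell_j]$ are disjoint. On the support of $\Psi_{\mathbf j}$, the pairwise distances occupy exactly those with $j\in\{j_2,\dots,j_K\}$. So different $\Psi_{\mathbf j}$ have disjoint supports.

Applying $A_\tau$ to the product produces the factors $(\tau(u_a)-\tau(u_1))\cdot\nabla\beta_{j_a}(u_a-u_1)$ and the divergence terms. Hence $\|A_\tau\Psi_{\mathbf j}\|\le C\|\nabla\tau\|_\infty$. Differentiation does not enlarge supports, so every $F$ in the span of the $\Psi_{\mathbf j}$ satisfies
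\begin{equation}\label{eq:span}
\|A_\tau F\|\le C\|\nabla\tau\|_\infty\|F\|,\qquad \|\nabla F\|\le C\,16^p\,\|F\| .
\end{equation}

It remains to make these functions band-limited. Let $\Gamma$ be the Fourier multiplier with symbol $\chi(\xi/B)$, where $\chi$ is smooth, even and supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. By \eqref{eq:span}, for small $c_1$,
\[
\|\Gamma^{\otimes K}F-F\|\le CB^{-1}\|\nabla F\|\le\tfrac12\|F\| .
\]
Let $h$ be the convolution kernel of $\Gamma$. By Poisson summation, $\int(|h|+|w|\,|\nabla h|)\,dw\le C$. The one-point commutator $[A_\tau,\Gamma]$ has kernel
\[
(\tau(u)-\tau(v))\cdot\nabla h(u-v)+\tfrac12\big(\dv\tau(u)+\dv\tau(v)\big)h(u-v),
\]
so its norm is at most $C\|\nabla\tau\|_\infty$ by Schur's test. Commuting in each of the $K$ variables and using \eqref{eq:span} gives
\[
\|A_\tau\Gamma^{\otimes K}F\|\le C\|\nabla\tau\|_\infty\|F\|\le2C\|\nabla\tau\|_\infty\|\Gamma^{\otimes K}F\| .
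\]
The polynomials $I_K(\Gamma^{\otimes K}F)$ form a space of dimension $\binom p{K-1}\ge c(\log n)^{K-1}$. By Lemma~\ref{lem:inf}(b) and (c), its ball of radius $5\eps$ lies in $\cP_{n,K}$ when $\eps\le\eps_0(K)$. Lemma~\ref{lem:assouad} completes the proof.
\end{proof}

\end{document}
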